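\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Cb}{\mathbb{C}_\beta}
\newcommand{\ks}{k^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Analysis of Spectral Filtering for\\ Complex Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dimension-free prediction guarantee of Hazan and Marsden for linear dynamical systems with eigenvalues in a sector of the unit disk. A geometric series in Fourier coordinates replaces the eigenvalue theory of prolate and Hankel matrices. The proof also gives more. For window $W$ and angle $\beta$, the number of filters needed is $\beta W/\pi$ plus a polylogarithmic term, instead of $\beta W/\pi$ times one, and all constants are explicit.
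\end{abstract}

\section{Introduction}

A linear dynamical system with complex eigenvalues near the unit circle oscillates and forgets its inputs slowly. Such systems are common in signal processing and sequence modeling, and their hidden state may be too large to estimate. Spectral filtering avoids estimating it. It compresses the input history with a fixed bank of filters and regresses on the result.

Hazan and Marsden \cite{HM} showed that if the eigenvalues have argument at most $\beta$ and the memory is $W$, then $\beta W$ filters suffice up to logarithmic factors. Their proof writes a Gram matrix as the Hadamard product of a prolate matrix and a Hankel matrix, and imports a substantial theorem about each factor. We show that the guarantee follows directly from the discrete Fourier transform of the sequence $1,z,\dots,z^{W-1}$.

\subsection{Problem Setup}

Fix an integer $W\ge2$ and an angle $\beta\in(0,\pi]$. As in the algorithm of \cite{HM}, inputs and outputs are complex scalars. They satisfy $|u_t|\le1$, with $u_t=0$ for $t<0$, and
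\begin{equation}\label{eq:lds}
y_t=\sum_{\tau=1}^{W}CA^{\tau-1}Bu_{t-\tau}.
\end{equation}
Here $A=P\,\mathrm{diag}(z_1,\dots,z_d)P^{-1}$, and each $z_j$ belongs to
\[
\Cb=\{z\in\C:\ |z|\le1,\ |\arg z|\le\beta\}.
\]
The learner predicts $\hat y_t$ from the past and pays $|\hat y_t-y_t|^2$. The system enters our bounds only through
\[
\kappa=\|CP\|\,\|P^{-1}B\|\qquad\text{and}\qquad Y=\max_{t\le T}|y_t|\le\kappa W .
\]
Norms are Euclidean, logarithms are natural, and $x_+=\max\{x,0\}$.

\subsection{Main Results}

Let $\ks=\lceil\beta W/\pi\rceil$. The main result of Hazan and Marsden \cite[Theorem 5.1]{HM} states that their algorithm, with $k$ filters and regularization $\lambda$, satisfies
\begin{equation}\label{eq:HM}
\sum_{t=1}^T|\hat y_t-y_t|^2\le\tilde O\!\left(k\log T+T(\beta W)^4\exp\!\Big(-\frac{c\,k}{\ks\log W}\Big)\right).
\end{equation}
For the same algorithm and all values of the parameters, Theorem~\ref{thm:main} gives
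\[
\sum_{t=1}^T|\hat y_t-y_t|^2\le\lambda\kappa^2W+Y^2k\log\Big(1+\frac{TW}{\lambda k}\Big)+16\kappa^2TW^3\exp\!\Big(-\frac{(k-\ks)_+}{20\log W}\Big).
\]
The analysis has two advantages, summarized in Table~\ref{tab:compare}.
\begin{enumerate}
\item \textbf{An elementary proof.} One short lemma handles oscillation and decay together. Nothing beyond basic linear algebra and calculus is assumed anywhere.
\item \textbf{An additive cutoff.} Past $\ks$, reducing the approximation bound by a constant factor costs $O(\log W)$ filters. In \eqref{eq:HM} it costs $O(\ks\log W)$.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step}&\textbf{Hazan and Marsden \cite{HM}}&\textbf{This paper}\\
\midrule
Spectral decay&prolate eigenvalue bounds \cite{Slepian,KRD},&a geometric series\\
&Hankel eigenvalue bounds \cite{BT,HSZ},&(Lemma~\ref{lem:compress})\\
&and a Hadamard product inequality&\\
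Average to worst case&quoted from \cite{USP}&proved (Lemma~\ref{lem:uniform})\\
Online regression&quoted from \cite{AW}&proved (Lemma~\ref{lem:vaw})\\
\midrule
Filters used&$O(\ks\log W\log(TW))$&$\ks+O(\log W\log(TW))$\\
\bottomrule
\end{tabular}
\caption{The two analyses of Algorithm~\ref{alg:csf}.}\label{tab:compare}
\end{table}

The notation $\tilde O$ in \eqref{eq:HM} needs some care. The proof in \cite{HM} uses a cutoff theorem whose constants depend on $\beta$. It also uses the regression bound for labels of unit size, and absorbs the regularization term. Appendix~\ref{app:lower} shows that \eqref{eq:HM} is false if read as uniform over all $\beta>0$. Corollary~\ref{cor:HM} recovers it for every fixed $\beta$ and $\lambda$. For bounded labels and $\lambda=1/W$, it also recovers it uniformly over $\beta\ge(\log W)/W$, and over all $\beta$ with $W^3$ in place of $(\beta W)^4$.

\section{Related Work}

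\paragraph{Spectral filtering.}
The method is due to Hazan, Singh and Zhang \cite{HSZ}, who treated symmetric systems. Marsden and Hazan \cite{USP} studied filters adapted to a sector. Both papers pass from an average over eigenvalues to a worst-case bound by Lipschitz continuity. Lemma~\ref{lem:uniform} is their idea, applied to the whole residual instead of one filter at a time. The link between spectral filters and Kolmogorov widths appears in \cite{SLIP}. We know of no proof of \eqref{eq:HM} other than that of \cite{HM}.

\paragraph{Autoregressive prediction.}
Marsden and Hazan \cite{MH26} later obtained polylogarithmic loss for any fixed $\beta<\pi$ using Faber polynomials. That predictor regresses on past outputs as well as inputs, and its analysis does not concern the filters studied here.

\paragraph{Vandermonde and Cauchy matrices.}
The technique behind Lemma~\ref{lem:compress} is borrowed from numerical linear algebra. The Fourier transform turns a Vandermonde matrix into a scaled Cauchy matrix (see, e.g., \cite{Demmel}). Expanding the Cauchy kernel on well-separated pieces is the basis of the fast multipole method \cite{GR}. The closest precedent is Pan \cite{Pan}, who combines these steps on sectors of the plane to evaluate polynomials quickly. For nodes on the unit circle, Wilber, Epperly and Barnett \cite{WEB} bound the $\epsilon$-rank of the off-diagonal blocks by $O(\log W\log(1/\epsilon))$. Our contribution is to show that this technique, in a form with relative error, replaces the whole spectral analysis of \cite{HM} and sharpens its conclusion.

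\paragraph{Time--frequency concentration.}
For undamped sinusoids, a cutoff at the time--bandwidth product goes back to Slepian \cite{Slepian}, with non-asymptotic bounds in \cite{KRD}. Zhu et al.\ \cite{ROAST} approximate such sinusoids by the in-band Fourier vectors and a few extra directions. Our subspace has the same shape and also covers damped modes. Kulikov and Dam Larsen \cite{KL} use a Whitney decomposition and a geometric series for continuous localization operators.

\section{Spectral Geometry of the Sector}

An eigenvalue $z$ contributes to \eqref{eq:lds} through the vector $\mu(z)=(1,z,\dots,z^{W-1})^\top$. The filters of \cite{HM} are the principal components of these vectors.

\begin{definition}[Spectral Information Matrix \cite{HM}]
With $dA$ denoting area measure, let
\[
Z=Z_W(\beta)=\int_{\Cb}\mu(z)\mu(z)^\dagger\,dA(z).
\]
Write $\sigma_1\ge\dots\ge\sigma_W$ for its eigenvalues and $v_1,\dots,v_W$ for corresponding orthonormal eigenvectors.
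\end{definition}

The sector has area $\beta$ and $\|\mu(z)\|^2\le W$ on it, so $\tr Z\le\beta W$.

\subsection{An Additive Information Cutoff}

Throughout the paper, put
\[
\eps_k=\exp\!\Big(-\frac{(k-\ks)_+}{20\log W}\Big).
\]

\begin{theorem}[Additive Cutoff]\label{thm:cutoff}
For $0\le k\le W$,
\[
\sum_{i>k}\sigma_i\le2\eps_k^2\,\tr Z .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The Fourier coefficient of $\mu(z)$ at a root of unity $\omega$ is $\omega/(\omega-z)$ times a factor that does not depend on $\omega$. Keep the roughly $\ks$ coefficients with $\omega$ in the sector. Cut the rest of the circle into $O(\log W)$ arcs, each as long as its angular distance from the sector. On each arc, $m$ terms of a geometric series give $1/(\omega-z)$ with relative error at most $(\pi/4)^m$. So one subspace of dimension $\ks+O(m\log W)$ approximates every $\mu(z)$, and the principal components do at least as well on average. Appendix~\ref{app:cutoff} gives the complete proof.
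\end{proof}

The leading term $\ks$ cannot be reduced. The sector contains $n\ge\ks-1$ of the $W$-th roots of unity, and their vectors $\mu(\omega)$ are orthogonal. Any $k$-dimensional subspace therefore misses at least a fraction $1-k/n$ of the squared norm of one of them.

\section{Algorithm: Filtering and Online Regression}

Algorithm~\ref{alg:csf} is the method of \cite{HM} with the Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk,AW} as its learner. We index the history so that $U_t$ is used to predict $y_t$.

\begin{algorithm}[h]
\caption{Complex Spectral Filtering \cite{HM}}\label{alg:csf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W$, $\beta$, number of filters $1\le k\le W$, regularization $\lambda>0$
\STATE Set $\Phi=[v_1,\dots,v_k]$, $V_0=\lambda I_k$ and $b_0=0$
\FOR{$t=1,\dots,T$}
\STATE Set $U_t=(u_{t-1},\dots,u_{t-W})^\top$, $h_t=\Phi^\dagger U_t$ and $V_t=V_{t-1}+h_th_t^\dagger$
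\STATE Predict $\hat y_t=b_{t-1}^\dagger V_t^{-1}h_t$
\STATE Receive $y_t$ and set $b_t=b_{t-1}+h_t\overline{y_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantee}

\begin{theorem}[Explicit Realizable Guarantee]\label{thm:main}
On any sequence generated by \eqref{eq:lds}, Algorithm~\ref{alg:csf} satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T|\hat y_t-y_t|^2\le\lambda\kappa^2W+Y^2k\log\Big(1+\frac{TW}{\lambda k}\Big)+T\Delta_k,
\end{equation}
where $\Delta_k=\min\{Y^2,\,16\kappa^2W^3\eps_k\}$ for $k<W$, and $\Delta_W=0$.
\end{theorem}

The first two terms are the cost of regression in $k$ dimensions, written $\tilde O(k\log T)$ in \cite{HM}. The last is the cost of discarding the other filters. The next corollary puts the bound in the original form.

\begin{corollary}[The Bound of Hazan and Marsden]\label{cor:HM}
Let $r=k/(\ks\log W)$.
\begin{enumerate}
\item[(a)] For all $\beta$, we have $\Delta_k\le32\kappa^2W^3e^{-r/20}$.
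\item[(b)] If $\beta W\ge\log W$, then $\Delta_k\le\max\{Y^2,16\kappa^2\}\,e^{10-r/40}$. So for $\lambda=1/W$, \eqref{eq:HM} holds with $c=1/40$ and a constant depending only on $\kappa$ and $Y$, even without the factor $(\beta W)^4$.
\item[(c)] For all $\beta$ and $\lambda$, \eqref{eq:HM} holds with $c=1/20$ and a constant depending only on $\kappa$, $\beta$ and $\lambda$.
\end{enumerate}
\end{corollary}

For fixed $\beta$ the ratio $r$ is bounded, because $k\le W$. The exponential in \eqref{eq:HM} then stays bounded below, whereas $\eps_k$ decays. The following rate therefore gives real compression for sectors of constant angle as well as for narrow ones.

\begin{corollary}[Fast Rates]\label{cor:fast}
If $\lambda=1/W$ and $k\ge\min\{W,\ \ks+20\log W\log(TW^3)\}$, then
\[
\frac1T\sum_{t=1}^T|\hat y_t-y_t|^2\le\frac{17\kappa^2+Y^2k\log(1+TW^2)}{T}.
\]
\end{corollary}

For $\beta W\ge1$ and $T\ge W$, this covers the choice $k=\Theta(\beta W\log^2(T\beta W))$ of \cite[Corollary 5.2]{HM}, taken with a large enough constant and capped at $W$. The proofs are in Appendices~\ref{app:main} and~\ref{app:cutoff}.

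\section{Conclusion}

The effective dimension of a sector is essentially the number of Fourier frequencies inside it. The frequencies outside add only logarithmically many dimensions per digit of accuracy, because the Cauchy kernel is smooth away from its pole. Together with continuity and standard online regression, this accounts for the guarantee of Complex Spectral Filtering.

\appendix

\section{Lower Bounds on the Hidden Constants}\label{app:lower}

Two examples show why \eqref{eq:HM} needs qualification. Neither is used in our proofs. In both, $d=1$ and $B=C=\kappa=1$.

\paragraph{The factor $(\beta W)^4$ fails as $\beta\to0$.}
Take $W=2$, $k=1$, $A=0$, $\beta=1/T$ and any fixed $\lambda$. As $T\to\infty$,
\[
Z/\beta\to\begin{pmatrix}1&2/3\\2/3&1/2\end{pmatrix},
\]
so we may take $v_1=(p,q)^\top$ with $p,q$ positive and bounded away from zero. On the input $1,0,1,0,\dots$ we have $Y=1$, and $(h_t,y_t)$ alternates between $(p,1)$ and $(q,0)$. Since $p^2+q^2=1$, the prediction is $\hat y_t=(p+O(1/t))h_t$. Every second round has error $pq+O(1/t)$, so the loss is $\Omega(T)$. The right side of \eqref{eq:HM} is polylogarithmic in $T$.

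\paragraph{A bound uniform in $\beta$ must involve $Y$.}
Take $k=W=T$, $A=1$, $\beta=W^{-1/2}$, $\lambda\le1$ and $u_t=1$ for $t\ge0$, so that $y_t=t$. Since $\Phi$ is unitary, the Gram matrix of $h_1,\dots,h_t$ is $G=(\min\{i,j\})_{i,j\le t}$. Its inverse is tridiagonal with absolute row sums at most $4$. Hence $R=G(G+\lambda I)^{-1}\succeq(1+4\lambda)^{-1}I$. Using $Ge_t=(y_1,\dots,y_t)^\top$ and $GR=G-\lambda R$, we get
\[
\hat y_t=(Ge_t-te_t)^\top Re_t=t-(t+\lambda)R_{tt}\le t-t/5 .
\]
The loss is $\Omega(W^3)=\Omega(Y^2k)$, while the right side of \eqref{eq:HM} is $\tilde O(W)$.

\section{Analysis of the Main Theorem}\label{app:main}

Let $Q=I-\Phi\Phi^\dagger$. Theorem~\ref{thm:cutoff} bounds the residual $Q\mu(z)$ on average:
\begin{equation}\label{eq:avg}
\int_{\Cb}\|Q\mu(z)\|^2\,dA(z)=\tr(QZ)=\sum_{i>k}\sigma_i\le2\beta W\eps_k^2 .
\end{equation}

\begin{lemma}[Uniform Approximation]\label{lem:uniform}
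For every $z\in\Cb$, we have $\|Q\mu(z)\|^2\le16W^2\eps_k$.
\end{lemma}

\begin{proof}
Let $f(z)=\|Q\mu(z)\|$ attain its maximum $M\le\sqrt W$ over $\Cb$ at $z_0$. On the unit disk $|z^j-\zeta^j|\le j|z-\zeta|$, so $f$ is $W^{3/2}$-Lipschitz there.

The upper and lower halves of $\Cb$ are convex, with area $\beta/2$ and diameter at most $2$. Shrink a half containing $z_0$ toward $z_0$ by the factor $M/(4W^{3/2})$. The image lies in $\Cb$, and $f\ge M/2$ on it. By \eqref{eq:avg},
\[
\frac{M^2}{4}\cdot\frac{M^2}{16W^3}\cdot\frac\beta2\le2\beta W\eps_k^2,
\]
which is $M^4\le256W^4\eps_k^2$.
\end{proof}

The next lemma is the standard VAW bound \cite{Vovk,AW}. We include the usual argument to cover complex data.

\begin{lemma}[VAW]\label{lem:vaw}
For every $w\in\C^k$,
\[
\sum_{t=1}^T|\hat y_t-y_t|^2\le\lambda\|w\|^2+\sum_{t=1}^T|w^\dagger h_t-y_t|^2+Y^2k\log\Big(1+\frac{TW}{\lambda k}\Big).
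\]
\end{lemma}

\begin{proof}
The minimum over $w$ of $\lambda\|w\|^2+\sum_{s\le t}|w^\dagger h_s-y_s|^2$ is $F_t=\sum_{s\le t}|y_s|^2-b_t^\dagger V_t^{-1}b_t$. Put $\ell_t=h_t^\dagger V_t^{-1}h_t$ and $x=V_t^{-1}b_{t-1}$, so that $\hat y_t=x^\dagger h_t$. Then
\begin{align*}
b_t^\dagger V_t^{-1}b_t&=x^\dagger b_{t-1}+2\operatorname{Re}(\hat y_t\overline{y_t})+\ell_t|y_t|^2,\\
b_{t-1}^\dagger V_{t-1}^{-1}b_{t-1}&\ge2x^\dagger b_{t-1}-x^\dagger V_{t-1}x=x^\dagger b_{t-1}+|\hat y_t|^2 .
\end{align*}
Subtracting gives $|\hat y_t-y_t|^2\le F_t-F_{t-1}+Y^2\ell_t$. Also
\[
\ell_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}} .
\]
Sum over $t$. Since $\|h_t\|^2\le W$, we have $\det V_T\le(\tr V_T/k)^k\le(\lambda+TW/k)^k$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_j=(CP)_j(P^{-1}B)_j$, so that $\sum_j|c_j|\le\kappa$ by Cauchy--Schwarz. Then $y_t=g^\dagger U_t$ for $g=\sum_j\overline{c_j}\,\mu(\overline{z_j})$, and each $\overline{z_j}$ lies in $\Cb$. The comparator $w=\Phi^\dagger g$ has $\|w\|^2\le\kappa^2W$, and Lemma~\ref{lem:uniform} gives
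\[
|w^\dagger h_t-y_t|^2=|(Qg)^\dagger U_t|^2\le W\|Qg\|^2\le16\kappa^2W^3\eps_k .
\]
If $k=W$, this error is zero because $Q=0$. The comparator $0$ has squared error at most $Y^2$ in each round. Apply Lemma~\ref{lem:vaw} to both comparators and keep the smaller bound.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:HM} and~\ref{cor:fast}]
(a) Since $(k-\ks)_+\ge k/\ks-1$, we have $\eps_k\le2e^{-r/20}$.

(b) If $r\le400$, use $\Delta_k\le Y^2$. Otherwise $k\ge2\ks$, so $\eps_k\le e^{-r\ks/40}$. The hypothesis gives $\log W\le\pi\ks$, so $W^3\le e^{10\ks}$. Hence $W^3\eps_k\le e^{\ks(10-r/40)}\le e^{10-r/40}$.

(c) By $Y\le\kappa W$ and $\log(1+x)\le x$, each term of \eqref{eq:main} is $O_{\kappa,\lambda}(TW^3)$. This suffices because $r\le\pi/(\beta\log2)$.

In Corollary~\ref{cor:fast}, the choice of $k$ gives $T\Delta_k\le16\kappa^2$, and the choice of $\lambda$ gives $\lambda\kappa^2W=\kappa^2$.
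\end{proof}

\section{Proof of Theorem~\ref{thm:cutoff}: Spectral Decay via a Geometric Series}\label{app:cutoff}

Let $L=\lceil\log_2W\rceil$. For every integer $W\ge2$ we have $L\le2\log W$.

\subsection{An Explicit Approximating Subspace}

\begin{lemma}[Fourier Compression]\label{lem:compress}
For each integer $m\ge0$ there is a subspace $E\subseteq\C^W$ of dimension at most $\ks+1+2mL$ such that
\[
\dist(\mu(z),E)\le(\pi/4)^m\,\|\mu(z)\|\qquad\text{for all }z\in\Cb .
\]
\end{lemma}

\begin{proof}
We work in the orthonormal Fourier basis $\{\mu(\omega)/\sqrt W:\omega^W=1\}$. For $\omega\ne z$, the coordinate of $\mu(z)$ at $\omega$ is
\begin{equation}\label{eq:cauchy}
\frac1{\sqrt W}\sum_{j=0}^{W-1}\Big(\frac z\omega\Big)^j=\frac{1-z^W}{\sqrt W}\cdot\frac{\omega}{\omega-z}.
\end{equation}

\emph{The subspace.} With angles taken in $(-\pi,\pi]$, consider the $2L$ disjoint arcs
\[
\{e^{i\theta}:\ \beta+x<\pm\theta\le\beta+2x\},\qquad x=\frac{\pi-\beta}{2},\ \frac{\pi-\beta}{4},\ \dots,\ \frac{\pi-\beta}{2^L}.
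\]
(They are empty if $\beta=\pi$.) A root on none of the arcs has $|\theta|<\beta+\pi/W$. The roots are $2\pi/W$ apart, so there are at most $\ks+1$ such roots. Let $E$ consist of the vectors whose coordinates are arbitrary at these roots and, on each arc, equal $\omega\,p(\omega)$ for some polynomial $p$ of degree less than $m$, which may depend on the arc. Then $\dim E\le\ks+1+2mL$.

\emph{The approximation.} Fix $z\in\Cb$, and let $\omega$ lie on an arc of length $x\le\pi/2$ with midpoint $a$. Then $|\omega-a|\le x/2$. The ray through $a$ makes an angle of at least $x$ with every ray of the sector, so $|z-a|\ge\sin x\ge2x/\pi$. Therefore
\begin{equation}\label{eq:ratio}
\Big|\frac{\omega-a}{z-a}\Big|\le\frac\pi4 .
\end{equation}
On each arc, multiply the coordinates \eqref{eq:cauchy} by
\[
1-\Big(\frac{\omega-a}{z-a}\Big)^m .
\]
This is a polynomial in $\omega$ of degree at most $m$ that vanishes at $\omega=z$. It cancels the denominator in \eqref{eq:cauchy}, so the new vector lies in $E$. By \eqref{eq:ratio}, each coordinate has changed by at most $(\pi/4)^m$ times its modulus.
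\end{proof}

\subsection{From the Subspace to the Eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
If $k\le\ks$, then $\eps_k=1$ and there is nothing to prove. Otherwise apply Lemma~\ref{lem:compress} with
\[
m=\Big\lfloor\frac{k-\ks-1}{2L}\Big\rfloor\ge\frac{k-\ks}{4\log W}-1 .
\]
The orthogonal projection $\Pi$ onto $E$ has rank at most $k$, so $\tr(\Pi Z)\le\sigma_1+\dots+\sigma_k$. Thus
\[
\sum_{i>k}\sigma_i\le\tr\big((I-\Pi)Z\big)=\int_{\Cb}\dist(\mu(z),E)^2\,dA(z)\le(\pi/4)^{2m}\tr Z .
\]
Since $\log(4/\pi)>1/5$, we have $(\pi/4)^{2m}\le(4/\pi)^2\eps_k^2\le2\eps_k^2$.
\end{proof}

\paragraph{Individual eigenvalues.}
Although it is not needed above, the cutoff theorem \cite[Theorem 3.3]{HM} also follows, with constants independent of $\beta$:
\[
\sigma_k\le5\pi\eps_k^2\le20\pi\exp\!\Big(-\frac{k}{10\,\ks\log W}\Big)\qquad(1\le k\le W).
\]
Indeed, $\tr Z=\beta\sum_{j=1}^W1/j\le2\pi L$. For $k\ge L$ we have $\eps_{k-L}^2\le e^{1/5}\eps_k^2$, so
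\[
L\sigma_k\le\sum_{i>k-L}\sigma_i\le4\pi e^{1/5}L\eps_k^2\le5\pi L\eps_k^2 .
\]
For $k<L$ we have $\eps_k^2\ge e^{-1/5}$, and $\sigma_k\le\pi$ because $Z\preceq Z_W(\pi)=\mathrm{diag}(\pi,\pi/2,\dots,\pi/W)$.

\end{document}
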